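\documentclass[11pt, oneside]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Note On Query Size In Submodular Maximization With Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large value queries must be in order to exploit curvature. Consider maximizing a monotone submodular function over a matroid of rank $r$, and let $\bar\kappa$ be the fraction of the optimal value that is not additive. With polynomially many queries on sets of size at most $\lambda r$, the optimal approximation ratio is $\max\{1-1/e,\ 1-\bar\kappa/(e-e^{1-\lambda})\}$, for every real $\lambda\geq 1$. The case $\lambda=1$ is attained by a deterministic algorithm that evaluates independent sets only.
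\end{abstract}

Let $E$ be a ground set of size $n$, and write $f(u|S)=f(S+u)-f(S)$. A monotone function $f:2^{E}\rightarrow\mathbb{R}^{+}$ is \emph{submodular} if $f(u|S)\geq f(u|T)$ whenever $S\subseteq T$. Its curvature $\kappa_f$ \cite{CC84} is the largest fraction of its value that an element can lose in the presence of other elements. Sviridenko et al.\ \cite{SVW17} obtained the optimal ratio $1-\kappa_f/e-\varepsilon$ under a matroid constraint by splitting off the additive function $l(u)=f(u|E-u)$. Their proof gives the stronger ratio $1-\bar\kappa/e-\varepsilon$, where $\bar\kappa=1-l(\OPT)/f(\OPT)\leq\kappa_f$. The two parameters can be far apart, since one redundant element of negligible value already forces $\kappa_f=1$. To compute $l(\cdot)$, however, one has to evaluate $f$ on almost the whole ground set, no matter how small the rank is.

Li \cite{Li24} pointed out that the local search of Buchbinder and Feldman \cite{BF24} leads to a deterministic $(1-\kappa_f/e-\varepsilon)$-approximation (see also \cite[Appendix A]{BF24}). The additive part in \cite{Li24}, read element by element, is $(1-\kappa_f)f(u)$. It comes from singletons, so the algorithm needs values of independent sets only, but the dependence on $\bar\kappa$ is lost. We ask whether this loss is necessary, and more generally how the best ratio depends on the size of the queries. The closest work is by Pedramfar and Aggarwal \cite{PA26}. They show that, in terms of $\kappa_f$, independent-set queries attain $1-\kappa_f/e-\varepsilon$ and are thus as good as arbitrary queries, whereas queries on bases alone give $1/(1+\kappa_f)$. Infeasible queries are known to help when memory or communication is limited \cite{NTM18,FNSZ20}, and greedy algorithms with access to very small sets are studied in \cite{DGS22}. For queries of size $O(r)$ we know of no earlier guarantee in terms of $\bar\kappa$, apart from the immediate ratio $1-\bar\kappa$ of the greedy algorithm.

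The following theorem answers the question for every query size $\lambda r$ with $\lambda\geq1$. Part (ii) is a sharper analysis of the potential of \cite{BF24}, and part (iii) truncates the hidden-set construction of \cite{NW78,SVW17}. Most of the work goes into part (i). Throughout, $K_\lambda=e-e^{1-\lambda}$.

\begin{theorem}\label{maintheorem}
Fix $\lambda\geq 1$ and $\varepsilon>0$, and consider maximizing a monotone submodular function $f(\cdot)$ over a matroid of rank $r$.
\begin{enumerate}
\item[(i)] There is a randomized polynomial time algorithm that evaluates $f$ only on sets of size at most $\lambda r$ and has expected approximation ratio $1-\bar\kappa/K_\lambda-\varepsilon$.
\item[(ii)] There is a deterministic polynomial time algorithm that evaluates $f$ only on independent sets and has approximation ratio $1-\bar\kappa/(e-1)-\varepsilon$.
\item[(iii)] Let $\kappa_1,\kappa_2\in(0,1]$. No randomized algorithm limited to polynomially many value queries, each of size at most $\lambda r$, has expected ratio $1-\min\{\kappa_1/K_\lambda,\ \kappa_2/e\}+\varepsilon$ on all instances with $\bar\kappa\leq\kappa_1$ and $\kappa_f\leq\kappa_2$, even under a cardinality constraint.
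\end{enumerate}
\end{theorem}

The algorithm in (ii) also has ratio $1-1/e-\varepsilon$, so the case $\kappa_2=1$ gives the formula in the abstract. Together with the independent-set algorithms of \cite{Li24,PA26}, part (i) matches (iii) for every pair $(\kappa_1,\kappa_2)$. In particular, no constant $\lambda$ recovers the guarantee of \cite{SVW17}. For fixed $\bar\kappa\in(0,1)$ and $\delta\rightarrow0$, queries of size $(\ln(1/\delta)+O(1))\cdot r$ are necessary and sufficient to come within $\delta$ of $1-\bar\kappa/e$.

We begin with the definitions. We assume that $f(\emptyset)=0$ and that the matroid $(E,\mathcal{I})$ has no loops. We fix an optimal base $\OPT$ with $f(\OPT)>0$, and let $\mu=\max_{u}f(u)\leq f(\OPT)$. Independence queries are not restricted. Real arithmetic and sampling from explicit one-dimensional distributions have unit cost.

\begin{definition}[Curvature]
Let $l(S)=\sum_{u\in S}f(u|E-u)$ and $g(\cdot)=f(\cdot)-l(\cdot)$, so that $g$ is monotone and submodular. Then
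\begin{align*}
\kappa_f=1-\min_{u:f(u)>0}\frac{l(u)}{f(u)},\qquad \bar\kappa=\frac{g(\OPT)}{f(\OPT)}.
\end{align*}
\end{definition}

The parameter $\bar\kappa$ differs from the curvature with respect to the optimum of \cite{Von10}, which concerns the value that other sets add to $\OPT$. Our algorithms have no access to $g$ or $l$.

\begin{definition}[Multilinear Extension]
For $p\in[0,1]^E$, let $R(p)$ contain each $u$ independently with probability $p_u$. We write $F(p)=\mathbb{E}[f(R(p))]$ and $G(p)=\mathbb{E}[g(R(p))]$. For $O\subseteq E$, the vector $p\vee O$ is obtained from $p$ by raising the coordinates in $O$ to $1$.
\end{definition}

The derivative $\partial_uG(p)=\mathbb{E}[g(u|R(p)-u)]$ is non-negative and non-increasing in $p$. Hence
\begin{align}\label{concave}
\langle\nabla G(p'),p'-p\rangle\leq G(p')-G(p)\leq\langle\nabla G(p),p'-p\rangle,\qquad\forall p\leq p'.
\end{align}

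Non-oblivious methods \cite{FW14,ZDC22} average the gradient along the ray $tx$, $0\leq t\leq1$, with weight $e^t$. We continue the ray up to $t=\lambda$ with a second exponential weight. Let $w=w_1+w_2$, where
\begin{align*}
(w_1(t),w_2(t))=\begin{cases}(e^t-1,\ 1), & 0\leq t\leq1,\\ (0,\ e^{t-\lambda}), & 1<t\leq\lambda.\end{cases}
\end{align*}
Integrals without limits are over the closed interval $[0,\lambda]$. Put $m=\int_1^\lambda w\dd t=1-e^{1-\lambda}$. Then
\begin{align}\label{moments}
\int w\dd t=e-1+m=K_\lambda,\qquad\int_0^1tw\dd t=1,\qquad\int tw\dd t=\lambda,\qquad 1-\frac1\lambda\leq m<1.
\end{align}
For non-decreasing right-continuous $\phi\geq0$, with the convention $\phi(0^-)=0$, integration by parts gives
\begin{align}\label{parts}
\int w_1\dd\phi=(e-1)\phi(1)-\int_0^1w\phi\dd t,\qquad\int w_2\dd\phi=m\phi(1)+\phi(\lambda)-\int_1^\lambda w\phi\dd t.
\end{align}

The obstacle is that the ray leaves the cube when $x_u>1/\lambda$. Making copies of $u$ does not help, because a second copy would have to earn the unknown value $l(u)$ again. We therefore replace the ray by two paths. The upper path passes through $x$, and the lower path holds back part of each large coordinate.

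\begin{definition}[Schedule]
Let $\xi\in[0,1]$ and $\bar\xi=\min\{1,\lambda\xi\}$. A schedule for $\xi$ is a pair of non-decreasing, right-continuous, piecewise smooth functions $z,b:[0,\lambda]\rightarrow[0,\bar\xi]$ with $b\leq z$, such that
\begin{enumerate}
\item[(S1)] $z(1)=\xi$, and $z-b$ is constant on $[1,\lambda]$;
\item[(S2)] $\int_{[0,T]}(w_1\dd z+w_2\dd b)\geq\xi\int_0^Tw\cdot(1-z)\dd t$ for every $T\in[0,\lambda]$;
\item[(S3)] $\int wz\dd t\geq z(\lambda)$ and $\int(w_1z+w_2b)\dd t\leq\bar\xi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{schedulelemma}
Every $\xi\in[0,1]$ has an explicit schedule. For $\xi\leq1/\lambda$ it is $z(t)=b(t)=t\xi$.
\end{lemma}

\begin{proof}
The case $\xi\leq1/\lambda$ follows from (\ref{moments}). In the remaining cases $\bar\xi=1$.

Suppose that $1/\lambda<\xi\leq1/2$. Let $z(t)=b(t)=\min\{t\xi,1-\xi\}$, which stops growing at $t^*=(1-\xi)/\xi\in[1,\lambda)$. Property (S1) is clear, and so is (S2) for $T\leq t^*$. For $T>t^*$, the left side of (S2) exceeds the right side by
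\begin{align*}
\xi\Big[\int_0^{t^*}wz\dd t-\xi\int_{t^*}^Tw\dd t\Big]\geq\xi\,[\xi-\xi m]\geq0.
\end{align*}
Concavity gives $z(t)\geq tz(\lambda)/\lambda$, so $\int wz\dd t\geq z(\lambda)$. Also $\int wz\dd t\leq\xi+m(1-\xi)\leq1$, and (S3) follows.

Now suppose that $\xi>\max\{1/\lambda,1/2\}$. Let $y=1-\xi$, so that $y<1/2$ and $y<m$. Define
\begin{align*}
a(t)=\begin{cases}4y, & y\leq\frac14,\\ 1+(2y-\frac12)t, & y>\frac14,\end{cases}\qquad A(t)=\int_0^ta(s)\dd s,\qquad M=\max\{(1-e^{-1})a(1),\ y(e-y)\},
\end{align*}
and let
\begin{align*}
z(t)&=1-e^{-t}a(t), & b(t)&=(1-e^{-t})a(t)-yA(t), &&0\leq t<1,\\
z(t)&=\xi, & b(t)&=M-yA(1), &&1\leq t\leq\lambda.
\end{align*}
Note that $A(1)=4y$ for $y\leq1/4$ and $A(1)=y+3/4$ for $y>1/4$. In both cases $a(0)\leq1$, $0\leq a'\leq ya(0)$, and $3y\leq a(1)\leq3/2$. Property (S1) holds by definition.

We first check monotonicity. We have $z(0)\geq0$, $z'=e^{-t}(a-a')\geq0$ on $(0,1)$, and $z(1^-)\leq1-3y/e\leq\xi$. Next, $b(0)=0$ and $b(1^-)\leq b(1)$. On $(0,1)$ we have $1-e^{-t}\leq3/4$, and therefore
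\begin{align*}
b'=\xi a-(1-e^{-t})(a-a')\geq(\tfrac14-y)a+\tfrac34a'\geq0.
\end{align*}
The last inequality is clear for $y\leq1/4$, while for $y>1/4$ the expression equals $(y-\frac14)(\frac32-a)$.

We next check that $b\leq z$. On $[0,1)$, $z-b=1-a+yA\geq1-a(0)+(ya(0)-a')t\geq0$. If $M$ equals its first term, then $b(1)=b(1^-)\leq\xi$. Otherwise $b(1)+y=y(e+1-y-A(1))$. This is at most $(e+1)/4<1$ for $y\leq1/4$, and at most $y(3-2y)\leq1$ for $1/4<y<1/2$. Hence $b(1)\leq\xi$.

For (S2), observe that $w\cdot(1-z)=a$ on $[0,1)$, so integration by parts gives
\begin{align*}
\int_{[0,T]}(w_1\dd z+w_2\dd b)=A(T)-(e^T-1)(1-z(T))+b(T),\qquad\forall T\leq1.
\end{align*}
For $T<1$ this equals $\xi A(T)$, and (S2) holds with equality. For $T\geq1$, the left side of (S2) is $\xi A(1)-(e-1)y+M\geq\xi(A(1)+y)$, and the right side is at most $\xi(A(1)+my)$.

It remains to prove (S3). Since $m>y$,
\begin{align*}
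\int wz\dd t-z(\lambda)=e-1-A(1)-(1-m)\xi\geq e-1-A(1)-\xi^2\geq e-1-\frac{25}{16}>0,
\end{align*}
where we used that $A(1)+\xi^2$ equals $(1+y)^2$ for $y\leq1/4$ and $7/4-y(1-y)$ for $y>1/4$. Furthermore, $w_1z+w_2b=e^t-1-yA(t)$ on $[0,1)$, and $m<1$. Thus
\begin{align*}
\int(w_1z+w_2b)\dd t\leq e-2+M-y\Big[A(1)+\int_0^1A\dd t\Big].
\end{align*}
The bracket equals $6y$ for $y\leq1/4$ and $7/6+4y/3$ for $y>1/4$. The two terms of $M$ lead to four quadratics:
\begin{align*}
y\leq\tfrac14:\quad&4(1-e^{-1})y-6y^2\leq\tfrac23(1-e^{-1})^2, &&ey-7y^2\leq\tfrac{1}{28}e^2,\\
y>\tfrac14:\quad&(1-e^{-1})(2y+\tfrac12)-\tfrac76y-\tfrac43y^2\leq\tfrac58-e^{-1}, &&(e-\tfrac76)y-\tfrac73y^2\leq\tfrac3{28}(e-\tfrac76)^2.
\end{align*}
The lower left quadratic is decreasing for $y\geq1/4$ and is bounded by its value at $1/4$. The other three are bounded by their global maxima. All four bounds are below $0.27<3-e$, which proves (S3).
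\end{proof}

Given $x\in[0,1]^E$, let $(z_u,b_u)$ be the schedule for $x_u$ from Lemma \ref{schedulelemma}. This defines two paths $b(t)\leq z(t)\leq\bar x$, where $\bar x_u=\min\{1,\lambda x_u\}$. Let $\sigma_u=\int wz_u\dd t-b_u(\lambda)$, which is non-negative by (S3), and define
\begin{align}\label{direction}
v^f_u(x)=\frac{1}{K_\lambda x_u}\Big[\int w_1\,\partial_uF(z)\dd z_u+\int w_2\,\partial_uF(b)\dd b_u+\sigma_u\,\partial_uF(\bar x)\Big].
\end{align}
For $x_u\leq1/\lambda$ we have $\sigma_u=0$, and (\ref{direction}) becomes
\begin{align}\label{smalldirection}
v^f_u(x)=\frac1{K_\lambda}\int[w_1\,\partial_uF(z)+w_2\,\partial_uF(b)]\dd t,
\end{align}
which we also take as the definition when $x_u=0$. By (\ref{parts}) and (S1), $\int(w_1\dd z_u+w_2\dd b_u)+\sigma_u=K_\lambda x_u$. Hence $v^f_u(x)$ is the expectation of $\partial_uF(p)$ at a random point $p\leq\bar x$, whose distribution depends only on $x$ and $u$.

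\begin{lemma}\label{keylemma}
For every $x\in[0,1]^E$ and every $O\subseteq E$,
\begin{align*}
F(x)+\langle v^f(x),\one_O-x\rangle\geq f(O)-\frac{g(O)}{K_\lambda}.
\end{align*}
\end{lemma}

\begin{proof}
The left side is linear in $f$. Since $v^l_u(x)=l(u)$, the additive part contributes exactly $l(O)$. Writing $v=v^g(x)$ and $K=K_\lambda$, it suffices to show that
\begin{align*}
Q:=K\cdot[G(x)+\langle v,\one_O-x\rangle]\geq(K-1)\cdot g(O).
\end{align*}

Let $\eta=\nabla G(\bar x)$. Between jumps, the chain rule gives $\langle\nabla G(z),\mathrm{d}z\rangle=\mathrm{d}G(z)$. At a jump the gradient is taken at the upper endpoint, so $\langle\nabla G(z),\mathrm{d}z\rangle\leq\mathrm{d}G(z)$ by (\ref{concave}). The same holds for $b$. Using (\ref{parts}),
\begin{align}\label{xside}
K\langle v,x\rangle&\leq\int w_1\dd G(z)+\int w_2\dd G(b)+\langle\sigma,\eta\rangle\notag\\
&=(e-1)G(x)-\int_0^1wG(z)\dd t+\int_1^\lambda w\cdot[G(b(1))-G(b)]\dd t+G(b(\lambda))+\langle\sigma,\eta\rangle\notag\\
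&\leq K\cdot G(x)-\int wG(z)\dd t+G(b(\lambda))+\langle\sigma,\eta\rangle.
\end{align}
In the last step we used that $z(t)-b(t)=x-b(1)\geq0$ and $b(t)\geq b(1)$ for $t\geq1$, so that $G(z(t))-G(b(t))\leq G(x)-G(b(1))$.

Let $O_1=\{u\in O:x_u>1/\lambda\}$ and $O_2=O\setminus O_1$. The function $t\mapsto\partial_uG(z(t))$ is non-negative and non-increasing, so it is a non-negative mixture of indicators of initial intervals of $[0,\lambda]$. Property (S2) applies to each such interval (to a half-open one by taking a limit). Since $\partial_uG(b)\geq\partial_uG(z)$ and $x_u\leq1$, we obtain
\begin{align}\label{oside}
Kv_u\geq\int w\cdot(1-z_u)\,\partial_uG(z)\dd t+\sigma_u\eta_u,\qquad\forall u\in O_1.
\end{align}
By (\ref{concave}), $G(z)+\sum_{u\in O_1}(1-z_u)\partial_uG(z)\geq G(z\vee O_1)$. We combine (\ref{xside}) and (\ref{oside}) with (\ref{smalldirection}), and recall that $\sigma_u=0$ on $O_2$. This gives
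\begin{align}\label{combined}
Q\geq\int\Big[wG(z\vee O_1)+\sum_{u\in O_2}\big(w_1\,\partial_uG(z)+w_2\,\partial_uG(b)\big)\Big]\dd t-G(b(\lambda))-\sum_{u\notin O}\sigma_u\eta_u.
\end{align}

By (S3), the interval with endpoints $\int(w_1z_u+w_2b_u)\dd t$ and $\int wz_u\dd t$ meets $[z_u(\lambda),\bar x_u]$. So for each $u$ there is a constant $\tau_u\in[0,1]$ such that $c_u=b_u+\tau_u(z_u-b_u)$ satisfies
\begin{align}\label{defp}
p_u:=\int(w_1z_u+w_2c_u)\dd t\in[z_u(\lambda),\bar x_u].
\end{align}
Since $\bar x_u=1$ on $O_1$, we have $b\leq c\vee O_1\leq z\vee O_1\leq\bar x$ at every time. Therefore (\ref{concave}) implies
\begin{align*}
G(z\vee O_1)+\sum_{u\in O_2}\partial_uG(z)&\geq G(z\vee O),\\
G(z\vee O_1)+\sum_{u\in O_2}\partial_uG(b)&\geq G(c\vee O_1)+\sum_{u\in O_2}\partial_uG(b)+\sum_{u\notin O}(z_u-c_u)\eta_u\\
&\geq G(c\vee O)+\sum_{u\notin O}(z_u-c_u)\eta_u.
\end{align*}
We insert these two bounds into (\ref{combined}) with weights $w_1$ and $w_2$. As $\int w_2\cdot(z_u-c_u)\dd t=\sigma_u+b_u(\lambda)-p_u$,
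\begin{align}\label{almost}
Q&\geq\int[w_1G(z\vee O)+w_2G(c\vee O)]\dd t-G(b(\lambda))-\sum_{u\notin O}(p_u-b_u(\lambda))\eta_u\notag\\
&\geq\int[w_1G(z\vee O)+w_2G(c\vee O)]\dd t-G(p),
\end{align}
where the second inequality follows from (\ref{concave}) and $b(\lambda)\leq p\leq\bar x$.

Finally, let $H(s)=G(s\vee O)-g(O)$, the multilinear extension of the submodular function $g(\cdot|O)$. Order $E$ arbitrarily, and let $s^{<u}$ be $s$ with the coordinates from $u$ onwards set to zero. For every $s\leq p$,
\begin{align*}
H(s)=\sum_us_u\,\partial_uH(s^{<u})\geq\sum_us_u\,\partial_uH(p^{<u}),
\end{align*}
with equality when $s=p$. Since $c(t)\leq z(t)\leq p$, (\ref{defp}) gives $\int[w_1H(z)+w_2H(c)]\dd t\geq H(p)$. Thus (\ref{almost}) yields
\begin{align*}
Q\geq(K-1)\cdot g(O)+G(p\vee O)-G(p)\geq(K-1)\cdot g(O),
\end{align*}
by monotonicity of $g$.
\end{proof}

An inequality of this form can be turned into an algorithm by online gradient ascent \cite{Zin03}, as is done in \cite{ZDC22,PA26}. We only have to keep the queries small.

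\begin{lemma}\label{algorithmlemma}
Part (i) of Theorem \ref{maintheorem} holds for every $\lambda>1$.
\end{lemma}

\begin{proof}
Choose $\lambda'\in(1,\lambda)$ with $1/K_{\lambda'}\leq1/K_\lambda+\varepsilon/3$, and define $v^f$ with $\lambda'$ in place of $\lambda$. Let $P$ be the base polytope. For $x\in P$ and $u\in E$, sample the point $p\leq\lambda'x$ that defines $v_u^f(x)$, and then sample $R=R(p)$. Set $\hat v_u=f(u|R-u)$ if $|R|+1\leq\lambda r$. Otherwise set $\hat v_u=0$ and make no query. The expected size of $R(p)$ is at most $\lambda'r$. By the Chernoff bound, there is a constant $r_0=r_0(\lambda,\varepsilon)$ such that the second case has probability at most $\varepsilon/(3r)$ whenever $r\geq r_0$. If $r<r_0$, we simply evaluate all bases. If $r\geq r_0$, then, as all marginals lie in $[0,\mu]$,
\begin{align}\label{bias}
0\leq v_u^f(x)-\mathbb{E}[\hat v_u]\leq\frac{\varepsilon\mu}{3r}.
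\end{align}

Let $N=\lceil9n^2/\varepsilon^2\rceil$ and $\zeta=1/(\mu\sqrt N)$. Start from any $x^1\in P$. Given $x^i$, compute a fresh estimate $\hat v^i$, and let $x^{i+1}$ be the Euclidean projection of $x^i+\zeta\hat v^i$ onto $P$. The projection takes polynomial time \cite{Fuj05} and uses only the matroid. It does not increase the distance to $\one_{\OPT}$, so
\begin{align*}
2\zeta\langle\hat v^i,\one_{\OPT}-x^i\rangle\leq\|\one_{\OPT}-x^i\|^2-\|\one_{\OPT}-x^{i+1}\|^2+\zeta^2n\mu^2.
\end{align*}
Summing over $i\in[N]$ gives $\frac1N\sum_i\langle\hat v^i,\one_{\OPT}-x^i\rangle\leq n\mu/\sqrt N\leq\varepsilon\mu/3$. By (\ref{bias}) and Lemma \ref{keylemma},
\begin{align*}
\frac1N\sum_{i\in[N]}\mathbb{E}[F(x^i)]\geq f(\OPT)-\frac{g(\OPT)}{K_{\lambda'}}-\frac{2\varepsilon\mu}{3}\geq\Big(1-\frac{\bar\kappa}{K_\lambda}-\varepsilon\Big)\cdot f(\OPT).
\end{align*}
Swap rounding \cite{CVZ10} converts any $x\in P$, in polynomial time and without value queries, into a random base of expected value at least $F(x)$. We apply it to a uniformly random iterate.
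\end{proof}

For $\lambda=1$ we follow the notation of \cite{BF24,Li24}. A \emph{colored base} is a set $S\subseteq E\times[\ell]$ that gives one color to each element of a base, and $\pi_J(S)$ is the set of elements with a color in $J\subseteq[\ell]$. Let $\beta_i=(1+1/\ell)^{i-1}$, $\alpha_i=\beta_i/\binom{\ell-1}{i-1}$, $q=(1+1/\ell)^\ell$, and
\begin{align*}
\Phi_f(S)=\frac1{\ell(q-1)}\sum_{\emptyset\neq J\subseteq[\ell]}\alpha_{|J|}\cdot f(\pi_J(S)).
\end{align*}
Up to scaling, this is the potential of \cite{BF24} applied to $f$ itself, with no separate additive term.

\begin{lemma}\label{locallemma}
Let $S$ be a colored base and $D=\pi_{[\ell]}(S)$. Let $h:D\rightarrow\OPT$ be a bijection that fixes $D\cap\OPT$ and makes each $D-u+h(u)$ a base, which exists by \cite{Bru69}. Then
\begin{align*}
f(D)\geq f(\OPT)-\frac{\min\{g(\OPT),g(D)\}}{q-1}-\Delta_f,
\end{align*}
where $\Delta_f=\frac1\ell\sum_{j\in[\ell]}\sum_{(u,k)\in S}[\Phi_f(S-(u,k)+(h(u),j))-\Phi_f(S)]$.
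\end{lemma}

\begin{proof}
We use the identities $\sum_{i\in[\ell]}\beta_i=\ell(q-1)$ and $\sum_{i\in[\ell]}i\beta_i=\ell^2$. The first one shows that $\Phi_l(S)=l(\pi_{[\ell]}(S))$ for every colored base, hence $\Delta_l=l(\OPT)-l(D)$.

For $g$ we start as in \cite{BF24}. Let $S'=S-(u,k)+(h(u),j)$. The set $\pi_J(S')$ arises from $\pi_J(S)-u$ by adding $h(u)$ if $j\in J$, so
\begin{align*}
g(\pi_J(S'))-g(\pi_J(S))\geq\one[j\in J]\cdot g(h(u)|\pi_J(S))-\one[k\in J]\cdot g(u|\pi_J(S)-u).
\end{align*}
Let $g_i$ and $g_i^+$ be the averages of $g(\pi_J(S))$ and $g(\pi_J(S)\cup\OPT)$ over all $J$ with $|J|=i$. We sum over $(u,k)\in S$, average over $j$, and apply submodularity:
\begin{align*}
\ell(q-1)\Delta_g&\geq\sum_{J\neq\emptyset}\alpha_{|J|}\Big[\frac{|J|}{\ell}\cdot g(\OPT|\pi_J(S))-\sum_{k\in J}\big(g(\pi_J(S))-g(\pi_{J\setminus\{k\}}(S))\big)\Big]\\
&=\sum_{i\in[\ell]}\beta_i\,[g_i^+-(\ell+1)g_i+\ell g_{i-1}]=\sum_{i\in[\ell]}\beta_ig_i^+-\ell q\cdot g(D).
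\end{align*}
The sum telescopes because $(\ell+1)\beta_i=\ell\beta_{i+1}$. At this point \cite{BF24,Li24} use $g_i^+\geq g(\OPT)$. However, $J\mapsto g(\pi_J(S)\cup\OPT)$ is submodular, so $g_i^+$ is concave in $i$, and $g_i^+\geq g(\OPT)+\frac i\ell\cdot g(D|\OPT)$. Therefore
\begin{align*}
\Delta_g\geq g(\OPT)-g(D)-\frac{g(\OPT)+g(D)-g(\OPT\cup D)}{q-1}.
\end{align*}
By monotonicity, the numerator is at most $\min\{g(\OPT),g(D)\}$. Adding $\Delta_l$ finishes the proof.
\end{proof}

The next lemma gives the hard instances. They have $\bar\kappa<\kappa_f$, because the marginals of all elements stop decreasing, or drop to their minimum, only just beyond the allowed query size.

\begin{lemma}\label{hardlemma}
Fix $\theta\in(0,1]$, and let $n=r^2$ with $r\rightarrow\infty$. For every randomized algorithm limited to polynomially many value queries of size at most $\lambda r$, there is an instance with constraint $|S|\leq r$, $\kappa_f\leq\theta$ and $\bar\kappa=\theta(1-e^{-\lambda})+o(1)$, on which its expected ratio is at most $1-\theta/e+o(1)$.
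\end{lemma}

\begin{proof}
Let $\rho=1-1/r$, $L=\lfloor\lambda r\rfloor$ and $d=\lceil\sqrt r\rceil$. For a set $O\subseteq E$ of size $r$, define
\begin{gather*}
\varphi(i)=\rho^{\min\{i,L\}},\qquad\psi(j)=\rho^{\min\{j,d\}}\Big(1-\frac{\max\{j-d,0\}}{r}\Big),\\
f(S)=\theta\cdot\big[1-\varphi(|S\setminus O|)\,\psi(|S\cap O|)\big]+(1-\theta)\frac{|S|}{r}.
\end{gather*}
The sequences $(\varphi(i))_{i\geq0}$ and $(\psi(j))_{0\leq j\leq r}$ are non-negative and non-increasing, and their decrements are non-increasing. Each marginal of the bracket is a value of one sequence times a decrement of the other, so $f$ is monotone and submodular. Every singleton has value $1/r$ and every marginal is at least $(1-\theta)/r$, so $\kappa_f\leq\theta$.

For large $r$ we have $\psi(j+1)\leq\rho\psi(j)$ for all $j<r$, with strict inequality at $j=r-1$. Since $L\geq r$, this gives $\varphi(r-j)\psi(j)>\psi(r)$ for $j<r$, and $O$ is the unique optimal base. Moreover,
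\begin{align*}
f(O)=1-\theta\rho^d\cdot\frac dr=1-o(1),\qquad l(O)=1-\theta+\theta\rho^{L+d}=1-\theta(1-e^{-\lambda})+o(1),
\end{align*}
which gives the stated value of $\bar\kappa$.

If $|S|\leq L$ and $|S\cap O|\leq d$, then $f(S)$ equals $\tilde f(S)=\theta(1-\rho^{|S|})+(1-\theta)|S|/r$, which does not depend on $O$. Choose $O$ uniformly at random. For a fixed $S$ with $|S|\leq L$,
\begin{align*}
\Pr[|S\cap O|>d]\leq\binom{L}{d+1}\Big(\frac rn\Big)^{d+1}\leq\frac{\lambda^{d+1}}{(d+1)!}=n^{-\omega(1)}.
\end{align*}
Fix the random bits of the algorithm and run it on $\tilde f$. With probability $1-o(1)$, its queries and its output all meet $O$ in at most $d$ elements. In that event the run on $f$ is the same, and the output has value at most $1-\theta\rho^r=1-\theta/e+o(1)$. In any event its value is at most $1$. Averaging over the random bits shows that some $O$ has the required property.
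\end{proof}

We can now derive Theorem \ref{maintheorem}. For (ii), choose $\ell=O(1/\varepsilon)$ with $1/(q-1)\leq1/(e-1)+\varepsilon/2$. Start from any colored base. Replace one pair $(u,k)$ by a pair $(u',j)$ as long as this gives a colored base and increases $\Phi_f$ by more than $\varepsilon\mu/(2r)$. Only subsets of bases are evaluated. Subadditivity gives $0\leq\Phi_f\leq r\mu$, so there are at most $2r^2/\varepsilon$ replacements. At the end $\Delta_f\leq\varepsilon\mu/2$, and Lemma \ref{locallemma} gives the ratio $1-\bar\kappa/(e-1)-\varepsilon$. Since $g(D)\leq f(D)$, it also gives the ratio $(1-1/q)(1-\varepsilon/2)\geq1-1/e-\varepsilon$. Part (i) follows from (ii) when $\lambda=1$, and is Lemma \ref{algorithmlemma} when $\lambda>1$. Part (iii) is Lemma \ref{hardlemma} with $\theta$ slightly below $\min\{\kappa_1/(1-e^{-\lambda}),\kappa_2\}$, since $K_\lambda=e(1-e^{-\lambda})$.

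\paragraph{Guessing and randomness.} Neither algorithm knows or guesses $\bar\kappa$, $\kappa_f$ or $l(\cdot)$. For $\lambda>1$ our algorithm samples the multilinear extension, and we leave open whether the same ratio can be attained deterministically in polynomial time.

\end{document}
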